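# Learning curves with diminishing returns of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning curves are routinely fitted by power laws or exponentials in order to plan data collection. Such fits presume diminishing returns of every order $k$: the first $k$ differences of the expected risk alternate in sign. Published distribution-free guarantees cover only $k=1$. We prove that all orders can be guaranteed at once, for any bounded loss. In particular, there is a universally consistent classifier whose learning curve is a mixture of exponentials under every distribution. We then determine what such guarantees cost. For classes of VC dimension $d$, after a burn-in and on distributions with best error at most $1/4$, the optimal worst-case excess risk bound at order $k\le d$ is $\Theta(\sqrt{kd/n})$. At a fixed small accuracy, and with a burn-in of order $d$, requiring all orders raises the sample complexity from $\Theta(d)$ to $\Theta(d^2)$.

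## 1 Introduction

A learning curve gives the expected risk $r(n)$ of a learning rule trained on $n$ examples. Decisions on whether to collect more data, or to abandon a candidate model, are often made by extrapolating it. Extrapolation needs an assumption on shape. The usual assumptions are that $r$ is decreasing and convex (Provost et al., 1999; Mohr and van Rijn, 2023), or that it is a power law or an exponential (Cortes et al., 1993; Viering and Loog, 2023).

These assumptions lie on one scale. With $\Delta r(n)=r(n+1)-r(n)$, a decreasing curve has $-\Delta r\ge0$ and a convex curve has $\Delta^2r\ge0$. Power laws, exponentials and their positive mixtures have $(-\Delta)^kr\ge0$ for every $k$.

Even the first condition is hard to guarantee. Devroye et al. (1996, Problem 6.16) conjectured that no universally consistent classifier satisfies it under all distributions, and this stood until the work of Pestov (2022) and Bousquet et al. (2022). Their results leave open whether the rest of the scale is attainable, and at what statistical cost. We show that all of it is attainable, and that order $k$ multiplies the worst-case sample complexity by $\Theta(k)$ for all $k$ up to the VC dimension.

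Section 1.1 gives an example and Section 1.2 discusses earlier work. Definitions are in Section 2. Section 3 constructs a consistent rule with diminishing returns of all orders. Section 4 gives upper and lower bounds on the cost, which Section 5 applies to the example. All proofs are in the Supplement.

### 1.1 Motivating example

Suppose that an outcome $y\in\{\pm1\}$ is to be predicted from one of $K=2^d$ binary markers. The domain is $\{\pm1\}^K\cup\{\star\}$, where $\star$ stands for routine cases on which all markers agree. The class $\mathcal H_d$ consists of the classifiers $h_i(x)=x_i$, with $h_i(\star)=1$. It has VC dimension $d$.

Let $D_{i,\delta}$ produce $(\star,1)$ with probability $1/2$, and otherwise a uniform $x$ with $\mathbb E(y\mid x)=\delta x_i$. The Bayes risk is $(1-\delta)/4$, attained by $h_i$.

With far fewer than $d/\delta^2$ examples, the data give almost no sign that any marker is informative. The learning curve of empirical risk minimisation is therefore nearly flat before it drops, and a pilot study would wrongly suggest that more data are useless. We ask how much data a rule must give up to exclude such surprises.

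### 1.2 Review of related work

Viering et al. (2019) posed monotonicity as an open problem, and Loog et al. (2019) showed that empirical risk minimisers can violate it. Pestov (2022) constructed a monotone universally consistent binary classifier. Bousquet et al. (2022) made any multiclass learner monotone, losing a constant factor in sample size and an additive $O(\sqrt{\log n/n})$ in risk. These rules update only at a sparse set of sample sizes, so their curves are staircases. From the latter paper we borrow the device of mixing in an uninformed prediction with vanishing probability.

Yan et al. (2025) found that about 15% of a large collection of empirical curves are significantly non-monotone or non-convex. Alternation of all orders is known in special models, including noiseless memorisation (Hutter, 2021) and certain Gaussian and Gamma likelihood estimators (Sellke and Yin, 2025). We know of no published distribution-free result beyond order one.

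Several of our tools are classical. Lemma 1 rests on the criterion of Pólya (1949) for positive definiteness, and we use the discrete form of the representation of multiply monotone functions by Williamson (1956). Noisy knockout tournaments appear in Feige et al. (1994), and amplification by majorities of three goes back to von Neumann (1956). The quadratic gain in our extrapolation lemma is the one behind approximating $x^n$ in degree about $\sqrt n$ (Newman and Rivlin, 1976). The lower bounds also use the $\chi^2$ method for mixtures (Ingster and Suslina, 2003) and the orthogonality argument of Blum et al. (1994).

## 2 Problem description

### 2.1 General setup

Examples $z$ are drawn independently from a distribution $D$. A hypothesis $h$ has loss $\ell(h,z)$ and risk $L_D(h)=\mathbb E\,\ell(h,z)$. For a class $\mathcal H$ we write $L_D^*=\inf_{h\in\mathcal H}L_D(h)$. A *rule* maps $n$ examples to a hypothesis and may be randomised. Its learning curve $r_D(n)$ is its risk averaged over the sample and its own randomness.

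We call a sequence $f$ **$k$-monotone from $n_0$** if
$$(-\Delta)^jf(n)\ge0\qquad\text{for all }0\le j\le k\text{ and }n\ge n_0,$$
and refer to $n_0$ as the *burn-in*. If this holds for every $k$, the sequence is **completely monotone**, and we write $k=\infty$. By the theorem of Hausdorff (1921), this is equivalent to $f(n)=\int_0^1x^{n-n_0}\,d\mu(x)$ for a finite positive measure $\mu$.

Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Existence of completely monotone rules

We need only two assumptions, neither of which restricts $D$.

**Assumption A1 (Bounded loss).** The loss is jointly measurable and takes values in $[0,1]$.

**Assumption A2 (Prior).** The rule can draw from a probability measure $\pi$ on $\mathcal H$.

Our first step turns two orders into all orders by randomising the amount of data used. Let $S_n$ be the lazy random walk, with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. Note that $|S_n|\le n$.

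**Lemma 1.** *If $\rho$ is $2$-monotone from $0$, then $n\mapsto\mathbb E\,\rho(|S_n|)$ is completely monotone from $0$.*

We apply this to a knockout tournament. In a match between $h$ and $h'$, an example $z$ votes for $h$ with probability $\{1+\ell(h',z)-\ell(h,z)\}/2$, and otherwise for $h'$. A match in round $j=0,1,\dots$ takes $3^j$ fresh examples and replaces triples of votes by their majority until one vote remains.

> **Algorithm 1** (given $n$ examples).
> 1. Draw $m=|S_n|$, and find $j\ge0$ with $6^j-1\le m<6^{j+1}-1$.
> 2. Set $J=j+1$ with probability $(m+1-6^j)/(5\cdot6^j)$, and $J=j$ otherwise.
> 3. Draw $2^J$ hypotheses independently from $\pi$, play $J$ knockout rounds, and return the winner.

Each round lowers the expected risk, by at most six times the gain of the previous round. Step 2 introduces rounds slowly enough to make the risk convex in $m$.

**Theorem 1.** *Under Assumptions A1 and A2, the learning curve of Algorithm 1 is completely monotone from $0$ for every $D$. Moreover, if $u=\pi\{h:L_D(h)\le s\}>0$ and $0<\epsilon<1$, then*
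$$r_D(n)\le s+4\epsilon\qquad\text{whenever } n\ge C(\epsilon u)^{-28}.$$

We have not optimised the exponent. For a countable class and a prior of full support, the theorem gives $r_D(n)\to L_D^*$.

**Corollary 1.** *For any separable metric space of covariates and any finite label set, there is a universally consistent classification rule whose learning curve is completely monotone from $0$ under every distribution.*

## 4 The cost of diminishing returns

### 4.1 Sufficient conditions for a small cost

We retain Assumption A1 and now ask for rates close to those of an unconstrained learner, on a family $\mathcal P$ of distributions.

**Assumption B1 (Base learner).** For some $N\ge1$, there is a rule whose curve $R_D$ satisfies $0\le R_D(m)-L_D^*\le\sqrt{N/m}$ for all $m\ge1$ and $D\in\mathcal P$.

For binary classes of VC dimension $d$, under the usual measurability conditions, empirical risk minimisation satisfies this with $N=Cd$ (Boucheron et al., 2005, Section 3).

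**Assumption B2 (Useful class).** For some $\gamma\in(0,1]$, a fixed, possibly randomised *fallback* predictor has risk at least $L_D^*+\gamma$ for all $D\in\mathcal P$.

In binary classification we take $\mathcal P=\{D:L_D^*\le1/4\}$. A coin toss is then a fallback with $\gamma=1/4$.

Fix an integer $k\ge2$, put $B=112\sqrt{kN}/\gamma$, and define
$$q_a(t)=\Big(1-\frac at\Big)_+^{k+1}\Big(\frac t{t+ka}\Big)^2,\qquad a,t>0.$$

> **Algorithm 2** (given $n$ examples).
> 1. If $n<4B^2$, return the fallback. Otherwise return it with probability $B/(\sqrt n-B)$.
> 2. In the remaining case, draw an integer $J\ge0$ with $P(J\ge j)=q_{2^j}(n)$ for $j\ge1$, and run the base learner on $2^J$ examples.

Step 2 typically uses about $n/k$ examples, and smooths the curve of the base learner. Step 1 withholds the fitted predictor with a vanishing probability, whose decline outweighs the remaining irregularities.

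**Theorem 2.** *Suppose Assumptions A1, B1 and B2 hold.*

*(i) For every $D\in\mathcal P$, the curve of Algorithm 2 is $k$-monotone from $\lceil4B^2\rceil$, and for all $n\ge1$,*
$$r_D(n)-L_D^*\le\frac{244}{\gamma}\sqrt{\frac{kN}n}.$$

*(ii) There are a rule and an $n_0\le CN/\gamma^2$ such that, for every $D\in\mathcal P$, the curve is completely monotone from $n_0$ and $r_D(n)-L_D^*\le C\gamma^{-1}(N^2/n)^{1/4}$ for all $n\ge1$.*

### 4.2 A matching lower bound

The factor $k$ cannot be avoided by using the data more cleverly. The next result applies to all rules, including those that return classifiers outside the class.

**Theorem 3.** *Let $d\ge100$, $2\le k\le\infty$ and $n_0\le e^{d/4}$. Suppose a rule's curve is $k$-monotone from $n_0$ under every $D_{i,\delta}$ of Section 1.1, with $0\le\delta\le1$. Let $E(n)$ be the supremum of $r_D(n)-L_D^*$ over these distributions.*

*(i) If $E(n)\le\sqrt{N/n}$ for all $n>n_0$, then $N\ge c\min(k,d)\,d$.*

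*(ii) If $\max(n_0,d)\le d/(250\epsilon)^2\le e^{d/4}$, then $E(n)>\epsilon$ whenever*
$$n_0\le n\le\frac{c\min(k,d)\,d}{\epsilon^2\log^2(1/\epsilon)}.$$

The reason is that a $k$-monotone curve can be extrapolated. Its values up to sample size $M$ determine its limit about as accurately as a direct reading at size $kM$. When $M$ is a small multiple of $d/\delta^2$, those values are almost the same whether or not an informative marker exists. The two limits differ, so the curve cannot be close to its limit much before size $kM$.

Theorems 2(i) and 3(i) together give the optimal order of the guarantee.

**Corollary 2.** *Let $d\ge C$ and $2\le k\le d$. Consider rules that, on $\{D:L_D^*\le1/4\}$, are $k$-monotone from some $n_0\le e^{d/4}$ and have excess risk at most $\sqrt{N/n}$ for all $n\ge1$. The infimum of the $N$ for which every class of VC dimension $d$ admits such a rule is $\Theta(kd)$.*

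### 4.3 Robustness

The restrictions in Theorem 2 are needed for polynomial sample sizes. Let $D'_{i,\delta}$ be $D_{i,\delta}$ conditioned on $x\ne\star$, so that its optimal risk is $(1-\delta)/2$.

**Proposition 1.** *If a rule's curve is $2$-monotone from $n_0$ under $D'_{i,\delta}$ for all $i$, then for each $n\ge n_0$ its risk under one of them is at least*
$$\tfrac12-\delta(n+1)\,2^{-d/2}(1+\delta^2)^{(n_0+1)/2}.$$

Taking $\delta=1$ shows that a burn-in $n_0\le d/2-1$ forces exponentially many examples, even when $L_D^*=0$. Taking $\delta^2=1/(n_0+1)$ shows the same at accuracy $\delta/4$, for any burn-in, if Assumption B2 is dropped.

Corollary 2 concerns the worst class of each dimension. Some classes incur no cost.

**Proposition 2.** *On a domain of $d$ points, discard each example independently with probability $1/2$, and predict the majority binary label at each point, breaking ties fairly. For every $D$, this rule's curve is completely monotone from $0$, and exceeds the Bayes risk by at most $\sqrt{2d/n}$.*

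## 5 Application to marker selection

Return to the class $\mathcal H_d$, with $d=\log_2K$ large, and to distributions whose best marker has error at most $1/4$. Without a constraint on shape, the optimal excess risk is of order $\sqrt{d/n}$. With diminishing returns of order $k\le d$, the optimal guarantee is $\Theta(\sqrt{kd/n})$, attained by Algorithm 2.

For all orders, Theorem 2(ii) reaches accuracy $\epsilon$ with $O(d^2/\epsilon^4)$ examples and burn-in $O(d)$. With this burn-in, Theorem 3(ii) requires $\Omega(d^2/\{\epsilon^2\log^2(1/\epsilon)\})$ examples for $e^{-cd}\le\epsilon\le c$. At a fixed small accuracy, the sample complexity is thus $\Theta(d^2)$.

The lower bound covers any rule whose curve beyond the burn-in has the form $a+bn^{-\beta}$, with $a,b,\beta\ge0$ depending arbitrarily on $D$. Hence no rule can both obey an exact scaling law on all these distributions and select markers with optimal sample complexity.

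## 6 Concluding remarks

Diminishing returns of every order are compatible with universal consistency. Their cost is linear in the order, up to the VC dimension, and can differ by a factor of order $d$ between two classes of the same dimension.

Two quantitative questions remain. For $k>d$, our bounds agree in their dependence on $d$ but not on $\epsilon$. In particular, we do not know whether the exponent $1/4$ in Theorem 2(ii) is optimal. We also do not know whether the rule in Corollary 1 can be chosen to attain minimax rates over smoothness classes.

---

# Supplementary materials

## S1 General notation

We drop the subscript $D$ when the distribution is fixed, and use three elementary facts.

**(F1)** If $f$ has a nonnegative limit and $(-\Delta)^kf\ge0$ from $n_0$, then $f$ is $k$-monotone from $n_0$. Indeed, $(-\Delta)^{j+1}f\ge0$ says that $(-\Delta)^jf$ is nonincreasing, and its limit is nonnegative. For $f\in C^k$, the difference $\Delta^kf(n)$ is an average of $f^{(k)}$ over $[n,n+k]$, so it suffices to check the sign of the derivative.

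**(F2)** If $f$ is $k$-monotone from $0$ and $c_t=(-\Delta)^kf(t)$, then summing $k$ times gives
$$f(i)=f(\infty)+\sum_{t\ge i}\binom{t-i+k-1}{k-1}c_t .$$
All terms are nonnegative, so the sums may be exchanged.

**(F3)** Sums, convergent series and products of $k$-monotone sequences are $k$-monotone. For products, use
$$\Delta^j(fg)(n)=\sum_i\binom ji\Delta^if(n)\,\Delta^{j-i}g(n+i).$$
If $f$ is $k$-monotone from $n_0$ and $b$ is a positive integer, then $i\mapsto f(n_0+bi)$ is $k$-monotone from $0$. This holds because a difference of step $b$ is a sum of shifted unit differences.

We also use the standard bounds, for $n\ge1$,
$$\frac1{2\sqrt n}\le\binom{2n}n4^{-n}=\max_mP(S_n=m)\le\frac1{\sqrt n}.\tag{1}$$

## S2 Proofs of Lemma 1, Theorem 1 and Corollary 1

### S2.1 Lemma 1

By (F2), $\rho(m)=\rho(\infty)+\sum_{a\ge1}c_{a-1}(a-m)_+$ with nonnegative coefficients. Fejér's identity is
$$\sum_{m\in\mathbb Z}(a-|m|)_+e^{\mathrm im\theta}=\frac{\sin^2(a\theta/2)}{\sin^2(\theta/2)},$$
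and $\mathbb E\,e^{\mathrm i\theta S_n}=\cos^{2n}(\theta/2)$. Fourier inversion therefore gives
$$\mathbb E(a-|S_n|)_+=\frac1\pi\int_0^\pi\cos^{2n}(\theta/2)\,\frac{\sin^2(a\theta/2)}{\sin^2(\theta/2)}\,d\theta .$$
This is a positive mixture of sequences $x^n$ with $x\in[0,1]$, and $(-\Delta)^jx^n=x^n(1-x)^j\ge0$. Summing over $a$ proves the lemma. ∎

### S2.2 Theorem 1

*Sample size.* A tournament of $J$ rounds uses $T_J=\sum_{i<J}2^{J-1-i}3^i=3^J-2^J$ examples. If $J=j$, then $T_J\le6^j-1\le m$. The choice $J=j+1$ is possible only if $m\ge6^j$. Here $T_{j+1}\le6^j$, since $T_1=1$, $T_2=5$, and $3^{j+1}\le6^j$ for $j\ge2$. At most $m\le n$ examples are used.

*Gain of a round.* Put $\tau=L(h')-L(h)$, and code a vote for $h$ as $+1$ and a vote for $h'$ as $-1$. The final vote of a match in round $j$ has mean $\varphi_j(\tau)$, where
$$\varphi_0(\tau)=\tau,\qquad\varphi_{j+1}=\varphi_j(3-\varphi_j^2)/2 .$$
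Each $\varphi_j$ is odd. For $0\le\tau\le1$, induction gives
$$0\le\varphi_j(\tau)\le\varphi_{j+1}(\tau)\le\tfrac32\varphi_j(\tau),\qquad\varphi_j(\tau)\ge\min\{\tfrac12,(\tfrac{11}8)^j\tau\}.\tag{2}$$

Let $\pi_j$ be the law of the winner after $j$ rounds, and let $W_j=\int L\,d\pi_j$. The two players of a match in round $j$ are independent with law $\pi_j$, and are independent of the examples used in that match. Hence $\pi_{j+1}\le2\pi_j$ as measures, and
$$g_j:=W_j-W_{j+1}=\tfrac12\iint\tau\,\varphi_j(\tau)\,d\pi_j(h)\,d\pi_j(h').$$
The integrand is nonnegative. By (2), $0\le g_{j+1}\le4\cdot\frac32\,g_j=6g_j$.

*Shape.* Given $m$, the expected risk $\rho(m)$ interpolates linearly between the values $W_j$ at the points $6^j-1$. Its successive slopes $-g_j/(5\cdot6^j)$ are nonpositive and nondecreasing. Thus $\rho$ is $2$-monotone, and Lemma 1 applies to $r(n)=\mathbb E\rho(|S_n|)$.

*Rate.* Let $u_j(v)=\pi_j\{L\le v\}$. Since $\varphi_j$ is odd,
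$$u_{j+1}(v)-u_j(v)=\iint_{L(h)\le v<L(h')}\varphi_j(\tau)\,d\pi_j(h)\,d\pi_j(h')\ge0.\tag{3}$$
After $\lceil\log(1/\epsilon)/\log(11/8)\rceil$ rounds, (2) gives $\varphi_j(\tau)\ge1/2$ for all $\tau\ge\epsilon$. From then on, (3) implies
$$u_{j+1}(s)\ge u_j(s)\big[1+\tfrac12\{1-u_j(s+\epsilon)\}\big],$$
$$1-u_{j+1}(s+2\epsilon)\le\{1-u_j(s+2\epsilon)\}\big[1-\tfrac12u_j(s+\epsilon)\big].$$

While $u_j(s+\epsilon)<1/2$, the first inequality multiplies $u_j(s)\ge u$ by at least $5/4$ in each round. So $u_j(s+\epsilon)\ge1/2$ after $\lceil\log(1/u)/\log(5/4)\rceil$ further rounds. By the second inequality, another $\lceil\log(1/\epsilon)/\log(4/3)\rceil$ rounds give $1-u_j(s+2\epsilon)\le\epsilon$. Hence $W_j\le s+3\epsilon$ for some
$$j\le3+7\log(1/\epsilon)+5\log(1/u).$$
By (1), $P(|S_n|<6^j)\le2\cdot6^j/\sqrt n$. This is at most $\epsilon$ when $n\ge4\cdot36^j/\epsilon^2$, and then $r(n)\le s+4\epsilon$. As $7\log36<26$, the condition $n\ge4\cdot36^3(\epsilon u)^{-28}$ suffices. ∎

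### S2.3 Corollary 1

Take a countable algebra generating the Borel sets. Let $\mathcal H$ be the countable set of classifiers whose level sets belong to it. Under any distribution, every Borel set can be approximated in measure by members of the algebra, so $L_D^*$ is the Bayes risk. Apply Theorem 1 with a prior giving positive mass to every member of $\mathcal H$. ∎

## S3 Proof of Theorem 2

### S3.1 Part (i)

We first bound the derivatives of the weights.

**Lemma S1.** *The function $q_a$ is $C^k$ on $(0,\infty)$, and*
$$1-q_a(t)\le\min\Big(1,\frac{4ka}t\Big),\qquad|q_a^{(k)}(t)|\le\frac{4(k-1)!}{t^k}\min\Big(1,\frac{2k^2a}t\Big).$$

*Proof.* Smoothness follows from the exponent $k+1$. Bernoulli's inequality gives $1-q_a(t)\le(k+1)a/t+2ka/t$, proving the first bound. The second is trivial for $t\le a$.

For $t>a$, the function $q_a$ agrees with a rational function $q$ satisfying
$$q'(z)=\Big(1-\frac az\Big)^k\frac{(k+1)a+2ka\,\frac{z-a}{z+ka}}{(z+ka)^2}.$$
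On $\operatorname{Re}z\ge a$, this derivative is analytic and $|q'(z)|\le|1-a/z|^k\,4ka/|z+ka|^2$. Let $\sigma=\max\{a,t/(2k)\}<t$. Cauchy's formula, with the contour closed to the right, gives
$$|q^{(k)}(t)|\le\frac{(k-1)!}{2\pi t^k}\int_{\operatorname{Re}z=\sigma}\Big(\frac{t\,|z-a|}{|z|\,|z-t|}\Big)^k\frac{4ka}{|z+ka|^2}\,|dz|.$$

The $k$th power in the integrand is at most $2$. If $\sigma=a$, write $z=a+\mathrm iy$; the Cauchy–Schwarz inequality gives
$$|z|^2|z-t|^2=(a^2+y^2)\{y^2+(t-a)^2\}\ge y^2t^2=t^2|z-a|^2.$$
If $\sigma=t/(2k)$, then $|z-a|\le|z|$ and $(t/|z-t|)^k\le\{1-1/(2k)\}^{-k}\le2$.

Finally, $\int|z+ka|^{-2}|dz|=\pi/(\sigma+ka)$ and $ka/(\sigma+ka)\le\min(1,2k^2a/t)$. ∎

The weights $q_a(n)$ decrease in $a$ and vanish for $a\ge n$, so step 2 of Algorithm 2 is well defined. By summation by parts, its excess risk is $\psi(n)$, where
$$\psi(t)=\sum_{a=2,4,8,\dots}\{1-q_a(t)\}\{R(a/2)-R(a)\}.$$
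Assumption B1 gives $|R(a/2)-R(a)|\le\sqrt{2N/a}$. Locally, only finitely many terms depend on $t$, so we may differentiate term by term. For any $a_*>0$, summing two geometric series gives
$$\sum_{a=2,4,8,\dots}a^{-1/2}\min(1,a/a_*)\le7a_*^{-1/2}.$$
With $a_*=t/(4k)$ and $a_*=t/(2k^2)$ respectively, Lemma S1 yields
$$|\psi(t)|\le20\sqrt{kN/t},\qquad|\psi^{(k)}(t)|\le56\,k!\sqrt N\,t^{-k-1/2}.\tag{4}$$

Let $g\in[\gamma,1]$ be the excess risk of the fallback, and put $v(t)=B/\sqrt t$. By (1),
$$(-1)^kg\,v^{(k)}(t)=gB\,k!\binom{2k}k4^{-k}\,t^{-k-1/2}\ge56\,k!\sqrt N\,t^{-k-1/2}.$$
By (4) and (F1), both $gv+\psi$ and $gv-\psi$ are $k$-monotone from $1$.

For $n\ge4B^2$, we have $v(n)\le1/2$, and the fallback is used with probability
$$\omega=\frac v{1-v}=\sum_{i\ge1}v^i\le1.$$
By (F1) and (F3), $\omega$ is completely monotone on this range. Since $v(1+\omega)=\omega$,
$$r-L^*=\omega g+(1-\omega)\psi=(gv+\psi)+\omega\,(gv-\psi),$$
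which is $k$-monotone by (F3). It is at most $2v+|\psi|\le244\gamma^{-1}\sqrt{kN/n}$. For $n<4B^2$, this bound exceeds $1$ and holds trivially. ∎

### S3.2 Part (ii)

Take Algorithm 2 with $k=2$ and its burn-in $n_0$. For $n\ge n_0$, run it on $n_0+|S_{n-n_0}|$ examples; for $n<n_0$, return the fallback. Lemma 1 gives complete monotonicity from $n_0$.

For $m\ge1$, splitting at $|S_m|=\sqrt m$ and using (1) gives $\mathbb E(1+|S_m|)^{-1/2}\le7m^{-1/4}$. Together with part (i), this proves the risk bound for $n\ge2n_0$. For $n<2n_0$, the bound exceeds $1$ if $C$ is large enough, because $N/\gamma^2\ge1$. ∎

## S4 Proof of Theorem 3

We begin with the extrapolation lemma.

**Lemma S2.** *Let $\kappa\ge2$ be an integer. Let $Q$ be a polynomial of degree less than $\kappa$, with $Q(0)=1$ and $0\le Q\le1$ on $[0,1]$. There are weights $\lambda_\kappa,\dots,\lambda_{2\kappa-1}$, with $\sum\lambda_j=1$ and $\sum|\lambda_j|\le e^{3\kappa}$, having the following property. For every $f$ that is $\kappa$-monotone from $0$, there are masses $\mu_t\ge0$, $t\in\{\kappa,\kappa+1,\dots,\infty\}$, such that*
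$$\Lambda(f):=\sum_j\lambda_jf(j)=\sum_t\mu_t\,Q(\kappa/t),\qquad\sum_{t\ge\kappa j}\mu_t\le e\,f(j)\quad\text{for all }j\ge1.$$

*Proof.* Define $p(t)=t^{\kappa-1}Q(\kappa/t)/(\kappa-1)!$ for integers $t\ge\kappa$, and $p(t)=0$ otherwise. Put
$$\lambda_j=\sum_{i=0}^\kappa(-1)^i\binom\kappa i\,p(j-i).$$
This vanishes for $j<\kappa$. It also vanishes for $j\ge2\kappa$, since $p$ is a polynomial of degree less than $\kappa$ on $[\kappa,\infty)$. Moreover,
$$\sum_j|\lambda_j|\le\kappa\,2^\kappa\frac{(2\kappa)^{\kappa-1}}{(\kappa-1)!}\le\frac\kappa2(4e)^\kappa\le e^{3\kappa}.$$
The generating function of $\lambda$ is $(1-x)^\kappa$ times that of $p$. Inverting this relation gives
$$p(t)=\sum_{j\le t}\lambda_j\binom{t-j+\kappa-1}{\kappa-1}.$$
Comparing leading coefficients for large $t$ shows that $\sum\lambda_j=Q(0)=1$.

By (F2), $\Lambda(f)=f(\infty)+\sum_tp(t)c_t$. This is the claimed identity, with $\mu_t=c_t\,t^{\kappa-1}/(\kappa-1)!$ and $\mu_\infty=f(\infty)$. Finally, for $t\ge\kappa j$,
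$$\binom{t-j+\kappa-1}{\kappa-1}\ge\frac{(t-j)^{\kappa-1}}{(\kappa-1)!}\ge\frac1e\cdot\frac{t^{\kappa-1}}{(\kappa-1)!},$$
so (F2) gives the tail bound. ∎

*Two curves.* Take any $M$ with $\max(n_0,d)\le M\le e^{d/4}$, and set
$$\kappa=\min(k,\lfloor d/20\rfloor),\qquad b=\lceil M/\kappa\rceil,\qquad\delta=\tfrac15\sqrt{d/M}.$$
Then $\kappa\ge2$ and $\kappa\ge\min(k,d)/25$. Let $r_0$ be the rule's curve under $D_0=D_{i,0}$, which does not depend on $i$. Let $\bar r$ be the average over $i$ of its curves under $D_{i,\delta}$. The Bayes risks are $1/4$ and $(1-\delta)/4$, so by (F3) the sequences
$$f_0(j)=r_0(n_0+bj)-\tfrac14,\qquad\bar f(j)=\bar r(n_0+bj)-\tfrac{1-\delta}4$$
are $\kappa$-monotone from $0$. Also $\bar f(j)\le E(n_0+bj)$.

*The curves start close together.* The likelihood ratio $G_i=dD_{i,\delta}/dD_0$ equals $1$ at $\star$ and $1+\delta yx_i$ elsewhere. Thus $\mathbb E_0G_iG_{i'}=1+\frac12\delta^2\mathbf 1\{i=i'\}$, and
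$$\chi^2\Big(K^{-1}\sum_iD_{i,\delta}^{\otimes m}\ \Big\|\ D_0^{\otimes m}\Big)=2^{-d}\{(1+\delta^2/2)^m-1\}.$$
The risk at size $n$ is the expectation of a fixed $[0,1]$-valued function of $n+1$ examples. Total variation is at most $\sqrt{\chi^2}$, so
$$|\bar r(n)-r_0(n)|\le2^{-d/2}e^{(n+1)\delta^2/4}.$$
For $n=n_0+bj$ with $j<2\kappa$, we have $n+1\le5M$, and the right side is at most $2^{-d/2}e^{d/20}$.

*Extrapolation.* Apply Lemma S2 with any admissible $Q$. Since the weights sum to one,
$$\frac\delta4+\Lambda(f_0)-\Lambda(\bar f)\le e^{3\kappa}2^{-d/2}e^{d/20}\le e^{-d/7}\le\frac\delta8 .$$
The last step uses $\delta\ge\frac15\sqrt d\,e^{-d/8}$ and $d\ge100$. The lemma also gives $\Lambda(f_0)\ge0$, so
$$\Lambda(\bar f)\ge\delta/8.\tag{5}$$

We choose $Q$ using the Fejér polynomials, defined by
$$F_w(\sin^2\theta)=\frac{\sin^2(w\theta)}{w^2\sin^2\theta}.$$
The polynomial $F_w$ has degree $w-1$, with $F_w(0)=1$ and $0\le F_w(x)\le\min\{1,1/(w^2x)\}$ on $(0,1]$.

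*Part (i).* Take $M=\max(n_0,d)$ and $Q=F_\kappa$. For $t\ge\kappa$,
$$Q(\kappa/t)\le\min(1,t/\kappa^3)\le\frac2{\kappa^2}\,\#\{1\le j\le\kappa^2:\kappa j\le t\}.$$
By (5) and Lemma S2,
$$\frac\delta8\le\frac{2e}{\kappa^2}\sum_{j=1}^{\kappa^2}\bar f(j)\le\frac{2e}{\kappa^2}\sum_{j=1}^{\kappa^2}\sqrt{\frac N{bj}}\le4e\sqrt{\frac N{b\kappa^2}}\le11\sqrt{\frac N{M\kappa}}.$$
Since $\delta^2M=d/25$, this gives $N\ge\kappa d/440^2$.

*Part (ii).* Take $M=d/(250\epsilon)^2$, so that $\delta=50\epsilon$, and put $\nu=\lceil\log(1/\epsilon)\rceil$. We show that $\bar f(j)>\epsilon$ for some $j\ge\kappa^2/(24\nu^2)$.

If $\kappa<2\nu$, take $Q=1$. Then (5) gives $e\bar f(1)\ge6.25\epsilon$, and $j=1$ suffices.

Otherwise, let $w=\lfloor\kappa/\nu\rfloor\ge2$, $Q=F_w^\nu$ and $j=\lfloor w^2/3\rfloor$. Then $Q$ has degree less than $\kappa$, and $j\ge w^2/6\ge\kappa^2/(24\nu^2)$. For $\kappa\le t<\kappa j$, we have $Q(\kappa/t)\le(j/w^2)^\nu\le3^{-\nu}\le\epsilon$. Hence
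$$6.25\epsilon\le\Lambda(\bar f)\le e\bar f(j)+\epsilon\,e\bar f(1)\le e\bar f(j)+e\epsilon,$$
so $\bar f(j)>\epsilon$.

In both cases $\bar r$ is nonincreasing from $n_0$, so $E(n)>\epsilon$ for $n_0\le n\le n_0+bj$. The result follows from $bj\ge M\kappa/(24\nu^2)$. ∎

## S5 Proofs of Propositions 1 and 2

### S5.1 Proposition 1

Let $h$ be the classifier returned, and put $\hat h_i=\mathbb E\{h(x)x_i\}$ for uniform $x$. Its risk under $D'_{i,\delta}$ is $(1-\delta\hat h_i)/2$, and Bessel's inequality gives $\sum_i\hat h_i^2\le1$. The likelihood ratio of $n$ examples against $\delta=0$ has second moment $(1+\delta^2)^n$. By the Cauchy–Schwarz inequality, the curve averaged over $i$ satisfies
$$|\bar r(n)-\tfrac12|\le\eta_n:=\tfrac\delta2\,2^{-d/2}(1+\delta^2)^{n/2}.$$
Convexity now gives
$$\bar r(n)\ge\bar r(n_0)+(n-n_0)\Delta\bar r(n_0)\ge\tfrac12-2(n+1)\,\eta_{n_0+1}.\qquad∎$$

### S5.2 Proposition 2

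For a point $x$, put $\alpha=D(x,1)/2$ and $\beta=D(x,-1)/2$. Let $V_n$ be the sum of the retained labels at $x$. It is a walk with steps $+1$ and $-1$ of probabilities $\alpha$ and $\beta$, and
$$r(n)=\tfrac12-\sum_x(\alpha-\beta)\,\mathbb E\operatorname{sgn}V_n .$$
Reflecting paths shows that $\alpha P(V_n=-1)=\beta P(V_n=1)$. Hence $\Delta\,\mathbb E\operatorname{sgn}V_n=(\alpha-\beta)P(V_n=0)$.

A path ending at $0$ has equally many up and down steps, so its probability is unchanged if both are given weight $\sqrt{\alpha\beta}$. Therefore
$$-\Delta r(n)=\sum_x\frac{(\alpha-\beta)^2}\pi\int_0^\pi\big(1-\alpha-\beta+2\sqrt{\alpha\beta}\cos\theta\big)^n\,d\theta .$$
The base lies in $[0,1]$ because $\alpha+\beta\le1/2$. This proves complete monotonicity.

By Markov's inequality, the excess risk at $x$ is at most
$$2|\alpha-\beta|\;P\big(|V_n-\mathbb EV_n|\ge n|\alpha-\beta|\big)\le2\sqrt{(\alpha+\beta)/n}.$$
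Since $\sum_x(\alpha+\beta)=1/2$, the Cauchy–Schwarz inequality bounds the total by $\sqrt{2d/n}$. ∎
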